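# A Converse to the Łojasiewicz–Kurdyka Convergence Theorem for Differential Algebras of Smooth Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Łojasiewicz and Kurdyka proved that bounded gradient trajectories converge when the cost is analytic or definable in an o-minimal structure. Absil, Mahony and Andrews carried the argument over to descent iterations and asked for the weakest condition on the cost that ensures convergence. We prove a converse to these results. Consider any class of $C^\infty$ costs on the spaces $\mathbb R^n$, $n\ge1$, that contains the polynomials and is closed under sums, products, affine substitutions and partial derivatives. Suppose that every bounded gradient trajectory of every cost in the class converges, or that the same holds for gradient descent with a small constant step. Then the restrictions of these costs to cubes are all definable in one o-minimal structure. In particular, every cost in the class satisfies the Kurdyka–Łojasiewicz inequality. If convergence is assumed for all bounded strong descent sequences, closure under derivatives is not needed.

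**Key words.** gradient flows, descent methods, single limit-point convergence, Kurdyka–Łojasiewicz inequality, o-minimal structures, Mexican Hat

## 1 Introduction

Most proofs that a nonconvex descent method converges to a single point rest on a gradient inequality. A cost $\phi$ satisfies the *Kurdyka–Łojasiewicz (KL) inequality* at $x^*$ if there are $\epsilon>0$ and a positive nondecreasing function $\psi$ on $(0,\epsilon)$, with $1/\psi$ integrable, such that

$$\|\nabla\phi(x)\|\ge\psi(\phi(x)-\phi(x^*))\tag{1}$$

for all $x$ near $x^*$ with $0<\phi(x)-\phi(x^*)<\epsilon$. Łojasiewicz [Loj84] used such an inequality to prove convergence of bounded gradient trajectories of analytic costs. Kurdyka [Kur98] extended the inequality, and the conclusion, to costs definable in o-minimal structures.

Absil, Mahony and Andrews [AMA05] treated iterations. A sequence satisfies their *strong descent conditions* if, for some $\sigma>0$ and all large $k$,

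$$\phi(x_k)-\phi(x_{k+1})\ge\sigma\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|,\qquad \phi(x_{k+1})=\phi(x_k)\Rightarrow x_{k+1}=x_k.\tag{2}$$

Such a sequence converges if (1) holds at one of its accumulation points [AMA05, Theorem 3.4]. The same is true of gradient trajectories [AMA05, Section 2]. The method has since been extended to nonsmooth costs and many algorithms [BDLS07, ABS13], and o-minimality has become the standard way to verify (1).

Much less is known about necessity. The question of the weakest general condition on the cost is raised in [AMA05, Section 3.2.3]. Smoothness is not enough, as shown by the "Mexican Hat" examples of [Cur44, PdM82, AMA05] and, for constant-step gradient descent, of [BL26]. These examples are specially designed functions, and they leave open whether some other large class of costs could support a convergence theory. The closest converse known to us is due to Bolte, Daniilidis, Ley and Mazet [BDLM10]. Under regularity assumptions, they characterize the KL inequality by a uniform bound on the lengths of piecewise gradient curves. They also exhibit a convex cost that violates it. Thus, for an individual cost, convergence alone does not imply (1).

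A general condition, however, is useful largely because it survives the operations by which costs are assembled. We show that this requirement changes the answer. Let a class of $C^\infty$ costs contain the polynomials and be closed under sums, products, affine substitutions and partial derivatives. Theorem 4.1 states that the following properties of the class are equivalent:

- convergence of bounded gradient trajectories;
- convergence of bounded runs of gradient descent with a small constant step;
- convergence of all bounded strong descent sequences;
- finiteness of the set of critical values on compact sets;
- the KL inequality;
- o-minimality of the restrictions to cubes.

For such classes, the sufficient condition of [AMA05] is therefore necessary, and Kurdyka's theorem accounts for every instance of it. The hypothesis involves no rate, length bound or uniformity.

The main step is a new Mexican Hat. From *any* smooth map with infinitely many regular zeros in a bounded set, one algebraic formula produces a cost on which the gradient flow and gradient descent fail to converge. The passage from finiteness of regular zeros to o-minimality is a local version of a theorem of Lion [Lio02], and rests on Wilkie's theorem of the complement [Wil99].

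Section 2 constructs the Mexican Hat, and Section 3 derives o-minimality from finiteness. Section 4 proves the main result and a version without closure under derivatives. Section 5 concludes.

## 2 A Mexican Hat from infinitely many regular zeros

A zero $q$ of $F:\mathbb R^n\to\mathbb R^n$ is *regular* if $DF(q)$ is invertible. Let $F$ be $C^\infty$, and suppose that its set $Z$ of regular zeros accumulates at the origin. Put $J=\det DF$. Regular zeros are isolated, so $F(0)=0$ and $J(0)=0$. Define

$$e=J^6,\qquad N=J^5\operatorname{adj}(DF)\,F,\qquad a=(e^{60}-\|N\|^2)^2,\qquad b=e^{94},$$

where adj denotes the adjugate, and let $\omega(v)=(1+(v-1)^2)^{32}$. For $w=(u,v,x,z)\in\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^n$, set

$$\Phi(w)=\underbrace{u^4\big(a(x)\omega(v)+b(x)\|z\|^2\big)}_{E}+\underbrace{v^4\big(a(z)\omega(u)+b(z)\|x\|^2\big)}_{E'}.\tag{3}$$

Let $M$ be the positive definite matrix given by $Mw=(u,v,x+z/2,z+x/2)$, and let

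$$\mathcal K=\{w:\ |u|,|v|\le2,\ \|x\|,\|z\|\le1\}.$$

**Theorem 2.1** *Under these assumptions on $F$, the cost $\phi=\Phi\circ M^{1/2}$ has a trajectory of $\dot y=-\nabla\phi(y)$ that stays in $M^{-1/2}\mathcal K$ and does not converge. For every $h>0$, it also has a sequence $y_{k+1}=y_k-h\nabla\phi(y_k)$ with these two properties.*

The mechanism is a relay. The function $a$ has a tiny hill at each point of $Z$ near the origin. While $x$ balances on one hill, the term $E$ pulls $z$ towards the origin, raises $v$ to about $1$, and lowers $u$ to about $0$. If $z$ lands on a much smaller hill, then $E'$ takes over and the roles are exchanged. A degree argument supplies an initial point for which every landing succeeds. The exponents serve only to separate time scales.

We work in the variable $w=M^{1/2}y$ and treat both cases together. Fix $h\ge0$. A *trajectory* is a solution of

$$\dot w(t)=-M\nabla\Phi(w(\bar t)),\tag{4}$$

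where $\bar t=t$ if $h=0$, and $\bar t=h\lfloor t/h\rfloor$ if $h>0$. In the second case $w$ interpolates the iterates linearly. Time derivatives are right derivatives. The system is invariant under the exchange $S(u,v,x,z)=(v,u,z,x)$. We cut off $\Phi$ symmetrically outside a neighbourhood of $\mathcal K$, so that trajectories exist for all time.

For $q\in Z$, write $\varepsilon=e(q)>0$ and $r=\varepsilon^{30}$. The symbols $O$ and $o$ refer to $q\to0$ in $Z$, so that $\varepsilon\to0$. They are uniform in all quantities other than $F$ and $h$.

**Lemma 2.2**

*(a) If $x=q+\xi$ with $\|\xi\|\le r$, then*

$$a(x)=\varepsilon^{120}(1+o(1)),\qquad \nabla a(x)=-4\varepsilon^{62}(\xi+o(r)),$$
$$b(x)=\varepsilon^{94}(1+o(1)),\qquad\nabla b(x)=O(\varepsilon^{93}).$$

*(b) If $\|z\|\le1$, then $a,b,\nabla a,\nabla b$ are $O(\|z\|^{23})$ at $z$.*

*(c) If $r\le\rho\le1$ and $\|z-q\|\le\rho$, then $a,b,\nabla a,\nabla b$ are $O(\rho^3)$ at $z$.*

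*Proof.* Put $W=e^{60}-\|N\|^2$, so that $a=W^2$. We have $N(q)=0$ and $DN(q)=\varepsilon I$.

In (a), $e=\varepsilon+O(r)$, $N=\varepsilon\xi+O(r^2)$ and $DN=\varepsilon I+O(r)$. Hence $W=\varepsilon^{60}(1+o(1))$ and $\nabla W=-2\varepsilon^2\xi+O(\varepsilon^{59})$, and the four estimates follow.

For (b), $e$ and $N$ vanish to order at least 6 at the origin. Thus $a$ and $b$ vanish to order at least 24.

In (c), $e=O(\rho^{1/30})$ and $N=O(\rho)$. Hence $W=O(\rho^2)$ and $\nabla W=O(\rho)$, while $b$ and $\nabla b$ are $O(\rho^{93/30})$. □

Call a point $w$ *ready for $q$* if

$$|u-1|\le1/4,\qquad |v|\le\varepsilon^{25},\qquad\|z\|\le10^{-3}.$$

Given $q$, choose $q'\in Z$ with $\|q'\|\le r/12$. Then $\varepsilon':=e(q')=O(\varepsilon^{180})$. Define

$$t_1=\varepsilon^{-95},\qquad t_2=\varepsilon^{-360},\qquad t_3=(\varepsilon')^{-54},\qquad\rho(t)=t^{-5/9}.$$

If $h>0$, round the three times down to multiples of $h$. In either case $\rho(t_3)\ge(\varepsilon')^{30}$.

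**Lemma 2.3 (one cycle)** *Let $q$ be sufficiently close to the origin, and let $w$ be a trajectory with $w(0)$ ready for $q$. Put $\xi=x-q$ and $\eta=z-\xi/2$.*

*(i) Suppose that $t\le t_2$ and $\|\xi\|\le r$ on $[0,t]$. Then $w$ stays in $\mathcal K$ on $[0,t]$. If $t<t_2$ and $\|\xi(t)\|=r$, then $\|\xi\|$ has positive derivative at $t$. If $t=t_2$, then $\|\eta(t_2)\|\le r/6$.*

*(ii) Suppose that $\|\xi\|\le r$ on $[0,t_2]$, that $t_2\le t\le t_3$, and that $\|z-q'\|\le\rho$ on $[t_2,t]$. Then $w$ stays in $\mathcal K$ on $[t_2,t]$. If $t<t_3$ and $\|z(t)-q'\|=\rho(t)$, then $\|z-q'\|/\rho$ has positive derivative at $t$. If $t=t_3$, then $Sw(t_3)$ is ready for $q'$.*

*Proof.* We consider three stages. In each we impose provisional bounds that are strict at its start. We then show that they remain strict as long as the hypotheses hold.

By (4), $\dot\xi=-\partial_x\Phi-\frac12\partial_z\Phi$ and $\dot\eta=-\frac34\partial_z\Phi$. In the first two stages we shall check that

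$$\partial_xE',\ \partial_zE'=o\big(u^4\varepsilon^{94}(\|z\|+r)\big).\tag{5}$$

Since $\varepsilon^{93}=o(\varepsilon^{62}r)$, Lemma 2.2(a) then gives

$$\dot\xi=4u^4\omega(v)\varepsilon^{62}(\xi+o(r)),\qquad
\dot\eta=-\tfrac32u^4\varepsilon^{94}\big(\eta+\xi/2+o(\|\eta\|+r)\big).\tag{6}$$

For $h>0$, such formulas are first obtained with the right-hand sides evaluated at $\bar t$. The velocity estimates of these two stages show that, between $\bar t$ and $t$, $u$ changes by a factor $1+o(1)$, $v$ by $o(1)$, $\xi$ by $o(r)$, and $\eta$ by $o(\|\eta\|+r)$. Thus (6), and (10) below, also hold with the right-hand sides evaluated at $t$. As $\omega\ge1$, it follows that

$$\tfrac{d}{dt}\|\xi\|\ge\tfrac14u^4\varepsilon^{62}r\quad\text{if }\|\xi\|\ge r/8,\tag{7}$$

$$\tfrac{d}{dt}\|\eta\|\le-\tfrac12u^4\varepsilon^{94}\|\eta\|\quad\text{if }\|\eta\|\ge\max(\|\xi\|,r/8).\tag{8}$$

*Stage 1: $[0,t_1]$.* The provisional bounds are $1/2\le u\le2$, $|v|\le\varepsilon^{24}$ and $\|z\|\le1$. By Lemma 2.2(b), the derivatives of $E'$ in $u,x,z$ are $O(\varepsilon^{96}\|z\|)$. This gives (5).

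The term $-\partial_vE'$ equals $-v^3$ times a bounded nonnegative factor. It cannot increase $|v|$, either in the flow or in a discrete step, because $v$ is small. Since $\partial_vE=O(\varepsilon^{120})$, we obtain $v=O(\varepsilon^{25})$. By (8),

$$\|z(t)\|\le10^{-3}\exp(-\varepsilon^{94}t/32)+2r.$$

Finally,

$$|\dot u(t)|\le33\,\varepsilon^{94}\|z(\bar t)\|^2+O(\varepsilon^{96}).$$

Integration gives $|u-u(0)|\le1/100$. All the provisional bounds therefore remain strict.

*A sharper bound on $\eta$.* Suppose that $\|\xi\|\le r$ at least until $t_1$. Let $t_*$ be the first time at which $\|\xi\|\ge r/8$, with $t_*=\infty$ if there is none. As long as (6) holds and $\|\xi\|\le r$, inequality (7) gives

$$\int_{t_*}^tu^4\le4\varepsilon^{-62}\qquad(t\ge t_*).$$

In particular, $t_*\ge t_1/2$. By (8), $\|\eta\|\le r/8$ from time $t_1/2$ until $t_*$. After $t_*$, by (6), $\eta$ moves by only $O(\varepsilon^{94}\varepsilon^{-62}r)=o(r)$. Hence

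$$\|\eta\|\le r/6\quad\text{from time }t_1\text{ on, as long as (6) holds and }\|\xi\|\le r.\tag{9}$$

*Stage 2: $[t_1,t_2]$.* The provisional bounds are $\varepsilon^{121}\le u\le2$, $|v|\le2$ and $\|z\|\le r$. Lemma 2.2(b) gives $\nabla E'=O(\varepsilon^{690})$, whereas $u^4\varepsilon^{94}r\ge\varepsilon^{608}$. Thus (5) holds, and (9) gives $\|z\|\le2r/3$. Moreover,

$$\dot u=-4\varepsilon^{120}\omega(v)u^3(1+o(1)),\qquad \dot v=-\varepsilon^{120}u^4(\omega'(v)+o(1)).\tag{10}$$

Therefore $u$ decreases, and the derivative of $u^{-2}$ lies between $7\varepsilon^{120}$ and $O(\varepsilon^{120})$. It follows that $u^{-2}=O(\varepsilon^{-240})$, so $u>\varepsilon^{121}$. It also follows that $u(t_2)<\varepsilon^{-60}t_2^{-1/2}$.

In the variable $s=u(t_1)^2-u^2\in[0,4]$, equation (10) becomes

$$\frac{dv}{ds}=\frac{8(1-v)}{1+(1-v)^2}+o(1),\qquad v|_{s=0}=o(1).$$

The solution without the error terms satisfies $0<1-v\le\exp(-4s)$. By Gronwall's inequality, the true solution differs from it by $o(1)$. Thus $|v|<2$. At time $t_2$ we have $s>1/2$, so $|v(t_2)-1|\le1/5$. Together with (7) and (9), these bounds prove (i).

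*Stage 3: $[t_2,t_3]$.* The provisional bounds are $|u|\le\varepsilon^{-60}t^{-1/2}$, $|v|\le2$ and $\|\xi\|\le r$. The last is strict at $t_2$, because there

$$\|\xi\|=2\|z-\eta\|\le2\big(r/12+\rho(t_2)+r/6\big)=r/2+o(r).$$

Lemma 2.2(c), applied at $q'$, gives $\nabla E'=O(t^{-5/3})$. The derivatives of $E$ in $v,x,z$ are $O(u^4\varepsilon^{92})=O(\varepsilon^{-148}t^{-2})$. Since $t^{-4/9}=O(\varepsilon^{160})$, we obtain

$$\dot v,\ \dot x,\ \dot z=o(t^{-14/9})=o(|\dot\rho|).\tag{11}$$

As $\dot\rho<0$, this proves the assertion about the derivative in (ii). It also shows that $v$ and $x$ move by $o(\rho(t_2))=o(r)$ during the whole stage.

Next, $\dot u=O(\varepsilon^{-60}t^{-3/2})$. If $|u|$ reached its provisional bound at time $t$, we would have $u(\bar t)=u(t)(1+o(1))$, and hence

$$\tfrac d{dt}|u|\le-3\varepsilon^{120}|u|^3+O(t^{-5/3})<-\tfrac12\varepsilon^{-60}t^{-3/2}.$$

The same estimate holds just before $t$. Its right-hand side is the derivative of the bound, so the bound is never reached.

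At $t_3$ we therefore have $|u|\le2\varepsilon^{-60}(\varepsilon')^{27}\le(\varepsilon')^{25}$, $|v-1|\le1/4$ and $\|x\|\le\|q\|+r\le10^{-3}$. Thus $Sw(t_3)$ is ready for $q'$. □

The next lemma is a form of Ważewski's principle [Waz47]. We write $\deg$ for the Brouwer degree at $0$.

**Lemma 2.4** *Let $\Omega\subset\mathbb R^n$ be bounded and open, let $t'<t''$, and let $Y:[t',t'']\times\overline\Omega\to\mathbb R^n$ be continuous, with $\|Y(t',\cdot)\|\ge1$ on $\partial\Omega$. Suppose that $\|Y(\cdot,p)\|$ has positive right derivative at $t<t''$ whenever it is at most $1$ on $[t',t]$ and equals $1$ at $t$. Put*

$$\Omega'=\{p\in\Omega:\ \|Y(t,p)\|<1\text{ for all }t\in[t',t'']\}.$$

*Then $\|Y(t'',\cdot)\|=1$ on $\partial\Omega'$, and $\deg(Y(t'',\cdot),\Omega')=\deg(Y(t',\cdot),\Omega)$.*

*Proof.* Let $\tau(p)$ be the first time at which $\|Y\|\ge1$, or $t''$ if there is none. The hypothesis on the derivative makes $\tau$ continuous. Thus $\tau=t''$ on $\overline{\Omega'}$, which gives the first claim.

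The homotopy $Y(\min(t,\tau(p)),p)$ is stationary on $\partial\Omega$. Its final map has no zero outside $\Omega'$ and agrees with $Y(t'',\cdot)$ on $\overline{\Omega'}$. Homotopy invariance and excision give the second claim. □

*Proof of Theorem 2.1.* Choose $q_0\in Z$ close to the origin. Then choose $q_{j+1}\in Z$ with $\|q_{j+1}\|\le r_j/12$, where $r_j=e(q_j)^{30}$. Let $w(t,p)$ be the trajectory starting at $(1,0,p,0)$.

We construct times $T_j\to\infty$, which are multiples of $h$ if $h>0$, and decreasing bounded open sets $\Omega_j$ with three properties:

1. For $p\in\overline\Omega_j$, the trajectory stays in $\mathcal K$ until $T_j$, and $S^jw(T_j,p)$ is ready for $q_j$.
2. The $x$-component $X_j(p)$ of $S^jw(T_j,p)$ satisfies $\|X_j-q_j\|\ge r_j$ on $\partial\Omega_j$.
3. $\deg(X_j-q_j,\Omega_j)=1$.

Start with $T_0=0$ and the open ball $\Omega_0$ of radius $r_0$ about $q_0$. Given step $j$, apply $S^j$, reset time to zero, and take $q=q_j$, $q'=q_{j+1}$.

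By Lemma 2.3(i), Lemma 2.4 applies to $Y=\xi/r$ on $[0,t_2]$. It gives $\Omega'\subset\Omega_j$ on which $\xi(t_2)$ has degree 1, with $\|\xi(t_2)\|=r$ on $\partial\Omega'$. On that boundary,

$$\|z(t_2)-q'-\xi(t_2)/2\|\le r/6+r/12=r/4.$$

Hence $z(t_2)-q'$ also has degree 1, and its norm on $\partial\Omega'$ is at least $r/4\ge\rho(t_2)$.

By Lemma 2.3(ii), Lemma 2.4 now applies to $Y=(z-q')/\rho$ on $[t_2,t_3]\times\overline{\Omega'}$. Call the resulting set $\Omega_{j+1}$, and put $T_{j+1}=T_j+t_3$. Since $\rho(t_3)\ge r_{j+1}$, all three properties hold at step $j+1$.

The compact sets $\overline\Omega_j$ are nested and nonempty, so they have a common point. Its trajectory stays in $\mathcal K$. It satisfies $u(T_j)\ge3/4$ for even $j$, while $u(T_j)\to0$ along odd $j$. □

## 3 From finitely many regular zeros to o-minimality

**Definition 3.1** *A* cost algebra *is a sequence $\mathcal A=(\mathcal A_n)_{n\ge1}$ of sets $\mathcal A_n\subset C^\infty(\mathbb R^n)$ such that:*

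- *each $\mathcal A_n$ contains the real polynomials and is closed under sums and products;*
- *$f\circ L\in\mathcal A_m$ whenever $f\in\mathcal A_n$ and $L:\mathbb R^m\to\mathbb R^n$ is affine.*

*It is* differential *if it is also closed under partial derivatives.*

An expansion of the ordered real field is *o-minimal* if every subset of $\mathbb R$ definable in it, with parameters, is a finite union of points and intervals; see [DM96]. We call a family of functions *tame* if the restrictions of its members to all cubes $[-R,R]^n$ are definable in one o-minimal structure. For example, the analytic functions form a tame differential cost algebra.

**Proposition 3.2** *Let $\mathcal A$ be a differential cost algebra. Suppose that, for every $n$, each $F\in(\mathcal A_n)^n$ has finitely many regular zeros in every bounded set. Then $\mathcal A$ is tame.*

Lion [Lio02] proved a result of this kind under a finiteness hypothesis on all of $\mathbb R^n$. We give a proof of the local version, using counting arguments in the tradition of Gabrielov and Khovanskii [Gab68, Kho91] and the following theorem.

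**Theorem 3.3 (Wilkie [Wil99]; see also [BS04])** *Let $\mathcal R$ be an expansion of the ordered real field by everywhere defined $C^\infty$ functions. Suppose that, for each set $A$ definable in $\mathcal R$ without quantifiers, with parameters, the number of connected components of $A\cap L$ is bounded as $L$ ranges over affine subspaces. Then $\mathcal R$ is o-minimal.*

Let $\mathcal A$ satisfy the assumptions of Proposition 3.2. Consider the statement

$(P_m)$: for all $n$, $F\in(\mathcal A_{n+m})^n$ and $R>0$, the number of regular zeros $x$ of $F(\cdot,t)$ with $\|(x,t)\|<R$ is bounded independently of $t\in\mathbb R^m$.

Our hypothesis is $(P_0)$.

**Lemma 3.4** *Assume $(P_m)$. Let $G=(G_1,\dots,G_k)$, a function $g$, and vector fields $X_1,\dots,X_d$ in $y\in\mathbb R^{k+d}$ depend on $t\in\mathbb R^m$ and have components in $\mathcal A_{k+d+m}$. Put*

$$V_t=\{y:\ G(y,t)=0,\ g(y,t)>0,\ \|(y,t)\|<R\}.$$

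*Suppose that, at every point of every $V_t$, $D_yG$ has rank $k$ and the $X_i$ form a basis of its kernel. Then there is $\nu$ such that $V_t$ has at most $\nu$ components for almost every $t$.*

*Proof.* For $c=(c_0,c')\in\mathbb R\times\mathbb R^{k+d}$, put

$$f_c=g\cdot(R^2-\|y\|^2-\|t\|^2)(c_0+\langle c',y\rangle),\qquad H_c=(G,X_1f_c,\dots,X_df_c).$$

At each $y\in V_t$, the linear map $c\mapsto(X_if_c(y))_i$ is onto. To see this, restrict to those $c$ for which the affine factor vanishes at $y$. By the parametric form of Sard's theorem, for each $t$ and almost every $c$, all zeros of $H_c(\cdot,t)$ in $V_t$ are regular.

The exceptional pairs $(c,t)$ form a $\sigma$-compact set. Fubini's theorem therefore gives one $c$, with $c_0>R\|c'\|$, that works for almost every $t$. For this $c$, the function $f_c$ is positive on $V_t$, and its superlevel sets in $V_t$ at positive levels are compact. It attains a maximum on each component, and each such point is a zero of $H_c$. Now apply $(P_m)$ to $H_c$. □

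**Lemma 3.5** *$(P_m)$ holds for every $m$.*

*Proof.* Assume $(P_m)$, and consider $F(x,s,t)$ with parameters $(s,t)\in\mathbb R\times\mathbb R^m$. Apply Lemma 3.4 with $y=(x,s)$, $G=F$, $g=(\det D_xF)^2$, and $X_1$ the vector of signed maximal minors of $D_yF$.

The function $s$ has no critical point on the curve $V_t$, so it is injective on each component. Hence, for almost every $t$ and every $s$, there are at most $\nu$ regular zeros in the open ball. Any finite set of regular zeros persists under small changes of $t$. The bound therefore holds for every $t$. □

**Lemma 3.6** *Let $f,g\in\mathcal A_{n+m}$, and suppose that $f(x,t)=0$ implies $\|x\|\le R$. Then the number of components of $Z_t=\{x:f(x,t)=0,\ g(x,t)>0\}$ is bounded for $\|t\|\le1$.*

*Proof.* Apply Lemma 3.4 with $k=0$, the coordinate vector fields, radius $R+2$, parameters $(t,\lambda,\gamma)$, and the function $\tilde g=\gamma(g-\lambda)-f^2$. Let $\nu$ be the resulting bound.

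Suppose that $z_0,\dots,z_\nu$ lie in distinct components of some $Z_t$. Choose $0<\lambda<1$ below all the values $g(z_i,t)$. As $\beta\downarrow0$, the compact sets

$$K_\beta=\{x:\ \|x\|\le R+2,\ g(x,t)\ge\lambda/2,\ f(x,t)^2\le\beta\}$$

decrease to a subset of $Z_t$. A nested intersection of compact connected sets is connected. Hence the $z_i$ lie in distinct components of $K_\beta$ for some $\beta>0$.

For small $\gamma\in(0,1)$, the function $\tilde g$ is positive at every $z_i$ and negative on the closure of $\{\|x\|\le R+2\}\setminus K_\beta$. With $K_\beta$ held fixed, both facts persist for nearby parameters $(t,\lambda,\gamma)$. The set in Lemma 3.4 thus has at least $\nu+1$ components for an open set of parameters, a contradiction. □

*Proof of Proposition 3.2.* Let $\theta(s)=s/\sqrt{1+s^2}$. For $f\in\mathcal A_k$, put $\hat f(y)=f(\theta(y_1),\dots,\theta(y_k))$. Let $\mathcal R$ be the expansion of the ordered real field by all the $\hat f$. The restriction of $f$ to $(-1,1)^k$ is definable in $\mathcal R$. Since $\mathcal A$ is closed under dilations, so is its restriction to any cube. It remains to verify the hypothesis of Theorem 3.3.

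Let $A$ be definable without quantifiers. Introduce a new variable for each subterm of its defining formula, and write the remaining semialgebraic condition as the projection of an algebraic set. After summing squares, $A$ is a projection of a set

$$\{y\in\mathbb R^k:\ P(y,\hat f_1(y),\dots,\hat f_l(y))=0\},$$

with $P$ a polynomial and $f_i\in\mathcal A_k$. An affine section of $A$ is the projection of a section $W_t$ of this set by equations $Ty=\beta$. Here $T$ is $k\times k$, and we may normalize $t=(T,\beta)$ so that $\|t\|\le1$. Projection does not increase the number of components.

Set $x_i=\theta(y_i)$ and $\sigma_i=(1+y_i^2)^{-1/2}$, so that $y_i=x_i/\sigma_i$. Clear denominators, add the equations $x_i^2+\sigma_i^2=1$, and sum squares. Then $W_t$ is homeomorphic to

$$\{(x,\sigma):\ f(x,\sigma,t)=0,\ \sigma_1,\dots,\sigma_k>0\}$$

for one function $f$ in $\mathcal A$, whose zeros satisfy $\|(x,\sigma)\|=\sqrt k$. This set is open and closed in $\{f=0,\ \prod_i\sigma_i^2>0\}$. Lemma 3.6 gives the required bound. □

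## 4 Convergence on algebras of cost functions

### 4.1 Main result

**Theorem 4.1 (main result)** *Let $\mathcal A$ be a differential cost algebra. The following statements are equivalent.*

*(A) For every $\phi$ in $\mathcal A$, every bounded solution of $\dot x=-\nabla\phi(x)$ on $[0,\infty)$ converges.*

*(B) For every $\phi$ in $\mathcal A$ and every compact set $K$, there is $h>0$ such that every sequence $x_{k+1}=x_k-h\nabla\phi(x_k)$ contained in $K$ converges.*

*(C) For every $\phi$ in $\mathcal A$, every bounded sequence satisfying the strong descent conditions (2) converges.*

*(D) Every $\phi$ in $\mathcal A$ takes finitely many values at its critical points in any compact set.*

*(E) Every $\phi$ in $\mathcal A$ satisfies the KL inequality (1) at every point.*

*(F) $\mathcal A$ is tame.*

*Proof.* We first recall the known implications.

(F) ⇒ (E). Kurdyka's theorem [Kur98, Theorem 1] applies to a positive differentiable function $f$ on a bounded open set, definable in an o-minimal structure. It gives $c>0$ and a positive, strictly increasing, definable $C^1$ function $\Psi$ such that $\Psi'(f)\|\nabla f\|\ge c$ wherever $f$ is small enough. Apply it to $\phi-\phi(x^*)$ on the part of an open cube about $x^*$ where this function is positive. Being definable, $\Psi'$ is monotone near $0$. If it is nonincreasing, take $\psi=c/\Psi'$. Otherwise it is bounded near $0$, and a constant $\psi$ will do.

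(F) ⇒ (D). The critical values on a cube form a definable set. It has measure zero by Sard's theorem, so it is finite.

(E) ⇒ (A) and (C). These are the results of [AMA05] recalled after (2).

(C) ⇒ (B). Let $L>0$ be a Lipschitz constant of $\nabla\phi$ on the convex hull of $K$. For $h\le1/L$, the iterates satisfy (2) with $\sigma=1/2$.

It remains to show that (A), (B) and (D) all fail when (F) fails. By Proposition 3.2, some $F\in(\mathcal A_n)^n$ then has infinitely many regular zeros in a bounded set. After a translation, they accumulate at the origin. The cost of Theorem 2.1 belongs to $\mathcal A_{2n+2}$, so (A) and (B) fail.

By Lemma 2.2(a), the maximum of $a\in\mathcal A_n$ on the ball $\|x-q\|\le r$ is attained in its interior, for every $q\in Z$ near the origin. The resulting critical values $\varepsilon^{120}(1+o(1))$ are positive and tend to zero. Thus (D) fails too. □

### 4.2 Discussion

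#### 4.2.1 A single cost is not sufficient

The theorem concerns classes of costs, and this is unavoidable. The $C^\infty$ function

$$\phi(x)=\int_0^x\exp(-1/t^2)\sin^2(1/t)\,dt$$

is strictly increasing, so its bounded descent sequences and gradient trajectories converge. Its critical values accumulate at $0$ from above, so (1) fails. Theorem 4.1 shows that the good behaviour of such a cost cannot survive the operations of Definition 3.1.

#### 4.2.2 There is no largest class

Call a differential cost algebra *convergent* if it satisfies the conditions of Theorem 4.1.

**Corollary 4.2** *A $C^\infty$ cost belongs to some convergent differential cost algebra if and only if it is tame. Every convergent differential cost algebra is contained in a maximal one, but none contains all the others.*

*Proof.* Fix an o-minimal structure. The $C^\infty$ functions whose restrictions to cubes are definable in it form a tame differential cost algebra. With Theorem 4.1, this proves the first claim. Property (A) passes to unions of chains, so Zorn's lemma gives maximal algebras.

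Rolin, Speissegger and Wilkie [RSW03] proved that any $C^\infty$ function on $\mathbb R$ is, on $[-1,1]$, a sum $f_1+f_2$ of $C^\infty$ functions, each definable in some o-minimal structure. Apply this to $\exp(-1/t^2)\sin(1/t)$. The two costs $f_i(t/(1+t^2))$ are tame. Their sum has infinitely many isolated zeros near $0$, so it is not tame. □

The algebra used at the start of this proof is closed under composition and under division by nonvanishing members. Convergence on a differential cost algebra therefore extends automatically to all costs formed from it by these further operations.

#### 4.2.3 Removing closure under derivatives

For the strong descent conditions, which are the subject of the question in [AMA05], sums, products and affine substitutions suffice.

**Theorem 4.3** *For any cost algebra $\mathcal A$, differential or not, statements (C), (D), (E) and (F) are equivalent.*

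*Proof.* The implications (F) ⇒ (E) ⇒ (C) hold as before. If (D) fails, then after a change of sign some $\phi$ has a bounded sequence of critical points $p_k$ with strictly decreasing values. The sequence $(p_k,(-1)^k)$ satisfies (2) for the cost $(x,y)\mapsto\phi(x)$ and does not converge. Hence (C) ⇒ (D).

Assume (D). Let $\mathcal A'$ consist of the polynomials in the functions $(D^\alpha f)\circ L$, with $f$ in $\mathcal A$ and $L$ affine. This is a differential cost algebra containing $\mathcal A$. By Proposition 3.2, it suffices to exclude a map $F\in(\mathcal A'_n)^n$ with infinitely many regular zeros $q_j$ in a ball $\|x\|<R$.

Replace each derivative in $F$ by the corresponding difference quotient with step $s$. This gives a $C^\infty$ map $\tilde F(x,s)$ with $\tilde F(x,0)=F(x)$ and $s^m\tilde F\in(\mathcal A_{n+1})^n$ for some $m$. Define

$$Q=\{\|x\|^2+s^2<R^2,\ s>0\},\qquad U=Q\cap\{\tilde F\ne0\},$$
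$$\phi=s^{2m+1}\|\tilde F\|^2(R^2-\|x\|^2-s^2).$$

Then $\phi\in\mathcal A_{n+1}$ is positive on $U$ and zero on $\partial U$. By (D), it has no critical value in some interval $(0,c]$ on $\overline U$. The ascending gradient flow therefore moves every cycle in $U$ into the compact set $U\cap\{\phi\ge c\}$. That set lies in a finite cubical complex inside $U$. Hence the homology group $H_{n-1}(U;\mathbb Z/2)$ is finite.

By the implicit function theorem, there are disjoint closed balls $B_j$ about the $q_j$, and heights $s_j>0$ with $B_j\times(0,s_j]\subset Q$, having the following property. For all sufficiently small $y$, depending on $j$, the set $\{\tilde F=y\}$ meets $B_j\times[0,s_j]$ in a single smooth graph over $[0,s_j]$, and this graph avoids $\partial B_j\times[0,s_j]$.

Put $D_j=B_j\times\{s_j\}$. The spheres $\partial D_j$ are cycles in $U$, so three of them are homologous modulo 2. After relabelling, there are chains $C_2,C_3$ in $U$ such that $D_1+C_i+D_i$ is a cycle for $i=2,3$.

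Choose a regular value $y$ of $\tilde F$ so small that the graph property holds for $j=1,2,3$ and $\{\tilde F=y\}$ misses both chains. Let $\Gamma$ be the component of $Q\cap\{\tilde F=y\}$ that meets $D_1$. It is a one-dimensional submanifold, closed in the convex set $Q$. Its intersection number modulo 2 with every $n$-cycle in $Q$ is therefore zero.

Since $\Gamma$ crosses $D_1$ exactly once, it must also meet $D_2$ and $D_3$. It then contains three disjoint arcs running to $s=0$. A connected one-dimensional manifold has at most two ends, so this is a contradiction. □

## 5 Conclusion

For differential algebras of $C^\infty$ costs in the sense of Definition 3.1, convergence of all bounded gradient trajectories is equivalent to the KL inequality and to o-minimality on cubes. The same holds for gradient descent with a small constant step. For strong descent sequences, the equivalence needs no closure under derivatives. Within this setting, no condition can ensure single limit-point convergence while admitting a cost that violates the growth condition of [AMA05].

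The results do not characterize convergence for an individual cost, and they do not cover finite smoothness. The construction of Section 2 also selects its initial point very precisely. We do not know whether convergence of bounded trajectories from almost every initial point already forces tameness.
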